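# Exact error exponents of assisted entanglement distillation from pure states via a Rényi min-cut theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties and any fixed number of helpers share many copies of a finite-dimensional pure state. We prove a single-letter formula for the largest Rényi entanglement of order $\alpha\in(0,1)$ per copy that local operations and classical communication can localize on the two parties. The formula minimizes a trace functional over weighted chains of cuts, and it can lie far below the Rényi entropy of every single cut.

As applications, we determine the strong converse exponent of assisted entanglement distillation, at every rate for the fidelity and at every rate but one for the success probability. We also determine the optimal rate of stochastic conversion into maximally entangled pairs. A separate dimension-free one-shot estimate gives the reliability function at all but finitely many rates. Separable operations have the same rates and exponents.

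The main achievability proof makes the Rényi order complex and extrapolates from the first-order coding theorem by Hopf's boundary lemma.

**Contents.** 1. Introduction · 2. Main Result: A Rényi Min-Cut Theorem · 3. Applications · Appendix A. Auxiliary Lemmas

## 1. Introduction

A coding theorem locates the threshold rate of a task, and error exponents describe the behaviour on either side of it. For quantum covering problems with one encoder, much is now known. Cheng, Gao, Hirche, Huang and Liu [1] derived dimension-free Rényi bounds from a trace inequality, and their method was carried over to standard decoupling in [2]. Exact exponents, including strong converse exponents, have been found for state merging and convex splitting [3, 4, 5]. With several encoders much less is known. Overlapping marginals must be controlled together, and the natural tool for this, simultaneous typicality, is false in general [6].

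We study a basic covering problem with many encoders, assisted entanglement distillation [7, 8]. Alice, Bob and $k$ helpers share copies of a pure state $\varphi$ on finite-dimensional systems $\mathsf A,\mathsf B,\mathsf V_1,\dots,\mathsf V_k$. The helpers measure their systems so that Alice's conditional state covers as large a subspace as possible. This leaves her highly entangled with Bob.

A *cut* is a set $C$ of parties that contains $\mathsf A$ but not $\mathsf B$. Horodecki, Oppenheim and Winter [9] showed that the optimal rate under local operations and classical communication (LOCC) is the minimum cut entropy $\min_C H(C)_\varphi$.

We find the counterpart of this theorem for Rényi orders $\alpha\in(0,1)$. Put $s=(1-\alpha)/\alpha$ and define

$$
Q_s(\varphi):=\inf\ \operatorname{Tr}\Big[\,|\varphi\rangle\langle\varphi|\;\sigma_1^{-\frac{s\theta_1}{2}}\cdots\sigma_{r-1}^{-\frac{s\theta_{r-1}}{2}}\,\sigma_r^{-s\theta_r}\,\sigma_{r-1}^{-\frac{s\theta_{r-1}}{2}}\cdots\sigma_1^{-\frac{s\theta_1}{2}}\Big],
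\qquad E_\alpha(\varphi):=\frac1s\log Q_s(\varphi).
\tag{1}
$$

The infimum runs over chains of cuts $C_1\subsetneq\dots\subsetneq C_r$, positive weights $\theta_j$ summing to one, and full-rank states $\sigma_j$ on $C_j$.

Suppose a protocol has outcome $Y=y$ with probability $p_y$ and then leaves Alice and Bob in a pure state with marginal $\psi_y$. Its Rényi entanglement is $H_\alpha(\mathsf A|Y)=\frac1s\log\sum_yp_y\|\psi_y\|_\alpha$. Our main result is

$$
\lim_{n\to\infty}\ \frac1n\ \sup_{\text{LOCC on }\varphi^{\otimes n}}H_\alpha(\mathsf A|Y)=E_\alpha(\varphi),\qquad \forall\,\alpha\in(0,1).
\tag{2}
$$

Restricting (1) to $r=1$ gives the obvious guess $\min_C H_\alpha(C)_\varphi$. That guess can be too large by an arbitrary amount (Section 3.4).

For every finite-dimensional pure state and every $k$, we obtain

- the reliability function, outside a finite set of rates (Section 3.1, by a separate argument),
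- the strong converse exponent for the fidelity at all rates, and for the success probability at all rates but one (Section 3.2),
- the rate of conversion into maximally entangled pairs by stochastic LOCC (Section 3.3).

These results go beyond earlier work in three respects.

1. Without helpers, the exponents were found by Hayashi, Koashi, Matsumoto, Morikoshi and Winter [10]. With helpers, Colomer and Winter [11] gave achievable error bounds in terms of Rényi entropies. Our exponents are exact and there is no critical rate.

2. Jensen and Vrana [12] characterized the optimal success exponent of pure-state transformations through the asymptotic spectrum of LOCC, which they determined for two parties. Vrana [13] and Bugár and Vrana [14], building on the quantum functionals of [15], obtained converse bounds from Rényi versions of weighted averages of marginal entropies. The idea of averaging over cuts in a converse comes from these works. We give a single-letter converse for our task and prove that it is attained for every pure state.

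3. With one helper, the stochastic rate is the asymptotic noncommutative rank, which was studied in [16] and expressed through quantum functionals in [17]. We allow any number of helpers, so that cuts can cross.

The difficult direction of (2) is achievability. The usual route to a strong converse exponent tilts the state and then pinches [18]. Here the tilting operators $\sigma_j$ act jointly on several parties, so no local protocol can apply them.

We use complex interpolation in the Rényi order instead. This appears in the appendix of [1] as a way to prove upper bounds, and we use it in the reverse direction. We write $\varphi$ as a modular flow, in imaginary time, of another state along a chain of that state's minimum cuts. Along the complexified flow, the optimal performance minus the converse bound is a nonpositive subharmonic function. The first-order coding theorem says that its normal derivative vanishes at one boundary point. By Hopf's lemma, the function vanishes everywhere.

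Nested factorization norms like (1) go back to Pisier [19]. A different reversal of interpolation is used for Khintchine inequalities in [20].

Section 2 proves (2), Section 3 contains the applications, and Appendix A collects auxiliary lemmas.

## 2. Main Result: A Rényi Min-Cut Theorem

All spaces are finite-dimensional and logarithms are natural. Vectors need not be normalized unless we say so. For a vector $x$ and a cut $C$ with complement $\bar C$, the marginals of $|x\rangle\langle x|$ are $x_C$ and $x_{\bar C}$. Powers of positive operators are taken on the support. The Schmidt decomposition gives

$$
x_C^{\,z}\,x=x_{\bar C}^{\,z}\,x,\qquad z\in\mathbb C. \tag{3}
$$

We identify a bipartite vector with its coefficient matrix. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the Schatten (quasi-)norm, and $\|\cdot\|_{p,C}$ for the Schatten (quasi-)norm across $C$. Hölder's inequality holds for all positive exponents, and $\|\cdot\|_p^\kappa$ is subadditive when $0<\kappa\le\min\{1,p\}$. For $0\le s\le s'$,

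$$
\|X\|^2_{2/(1+s)}\le\|X\|^2_{2/(1+s')}\le(\operatorname{rank}X)^{s'-s}\,\|X\|^2_{2/(1+s)}. \tag{4}
$$

**Definition 1 (Protocols).** A *separable protocol* is a finite family $K$ of operators

$$
K_y=A_y\otimes B_y\otimes\langle v_y^1|\otimes\dots\otimes\langle v_y^k|,\qquad \sum_yK_y^\dagger K_y=\mathbf 1,
$$

where $A_y$ and $B_y$ map into Alice's and Bob's output spaces. It is an *LOCC protocol* if it can be implemented with finitely many rounds of LOCC.

Any separable or LOCC instrument that ends by discarding the helpers takes this form once all Kraus indices are recorded. For $s>0$ put

$$
G_s(\varphi,K):=\sum_y\|K_y\varphi\|^2_{2/(1+s)},\qquad
L_s(\varphi):=\sup_{n\ge1}\ \sup_{K\ \mathrm{LOCC}}\ \frac1n\log G_s(\varphi^{\otimes n},K).
$$

For a unit vector $\varphi$ and $\alpha=1/(1+s)$, we have $G_s=\mathrm e^{sH_\alpha(\mathsf A|Y)}$. The quantity $G_s$ is multiplicative under tensor products of vectors and protocols. By Fekete's lemma, the supremum over $n$ is therefore a limit.

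**Definition 2 (Balanced flow).** Let $x$ be a unit vector, $C_1\subsetneq\dots\subsetneq C_r$ a chain of cuts, and $\theta_j$ positive weights summing to one. The associated *flow* is the entire function

$$
x(z):=x_{C_1}^{\theta_1z/2}\cdots x_{C_r}^{\theta_rz/2}\,x .
$$

The flow is *balanced* if $H(C_j)_x=\min_CH(C)_x$ for every $j$, where the minimum is over all cuts.

**Theorem 1.** *Let $\varphi$ be a unit vector on finite-dimensional systems $\mathsf A,\mathsf B,\mathsf V_1,\dots,\mathsf V_k$, and let $s>0$.*

*(i) For every $n$ and every separable protocol $K$, we have $G_s(\varphi^{\otimes n},K)\le Q_s(\varphi)^n$.*

*(ii) LOCC protocols attain this bound on the exponential scale: $L_s(\varphi)=\log Q_s(\varphi)$.*

*(iii) There are a number $c>0$ and a balanced flow with $\varphi=c\,x(s)$. Every such representation satisfies $Q_s(\varphi)=c^2$.*

*Proof.* We use Theorems 2–4 below. The trace in (1) equals $\|x\|^2$ for $x=\sigma_r^{-s\theta_r/2}\cdots\sigma_1^{-s\theta_1/2}\varphi$. Theorem 2 therefore gives (i), and in particular $L_s(\varphi)\le\log Q_s(\varphi)$.

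Theorem 3 provides a representation $\varphi=c\,x(s)$ with a balanced flow. For any such representation, Theorem 4 gives $L_s(\varphi)=\log c^2$. It remains to show that $Q_s(\varphi)\le c^2$.

Let $\Pi_j$ be the support projection of $x_{C_j}$. Repeated use of (3) gives

$$
x_{C_{j+1}}^{s\theta_{j+1}/2}\cdots x_{C_r}^{s\theta_r/2}\,x
=x_{\bar C_r}^{s\theta_r/2}\cdots x_{\bar C_{j+1}}^{s\theta_{j+1}/2}\,x .
$$

The operators on the right act outside $C_j$, so $\Pi_j$ fixes this vector.

For $0<\eta<1$, let $\sigma_j=(1-\eta)x_{C_j}+\eta\,\Pi_j^\perp/\operatorname{Tr}\Pi_j^\perp$. If $x_{C_j}$ has full rank, let $\sigma_j=x_{C_j}$ instead. Then $\sigma_j^{-s\theta_j/2}x_{C_j}^{s\theta_j/2}$ equals $\Pi_j$ times a positive scalar that is at most $(1-\eta)^{-s\theta_j/2}$. Cancelling the factors in the order $j=1,\dots,r$ gives $Q_s(\varphi)\le(1-\eta)^{-s}c^2$. Now let $\eta\to0$. ∎

**Theorem 2 (One-shot inequality).** *Let $C_1\subsetneq\dots\subsetneq C_r$ be cuts, $\theta_j$ positive weights summing to one, $\sigma_j$ states on $C_j$, and $x$ any vector. Let $\operatorname{Re}z=s>0$ and $\varphi=\sigma_1^{\theta_1z/2}\cdots\sigma_r^{\theta_rz/2}x$. Then, for every $n$ and every separable protocol $K$,*

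$$
G_s(\varphi^{\otimes n},K)\le\|x\|^{2n}.
$$

*Proof.* For a nonzero eigenvalue $\mu_j$ of $\sigma_j^{\otimes n}$, let $P_{j,\mu_j}$ be its spectral projection. This projection has rank at most $1/\mu_j$. We expand

$$
\varphi^{\otimes n}=\sum_{\mu}\Big(\prod_j\mu_j^{\theta_jz/2}\Big)\xi_\mu,\qquad
\xi_\mu:=P_{1,\mu_1}\cdots P_{r,\mu_r}\,x^{\otimes n}.
$$

The number $N_n$ of tuples $\mu$ is bounded by a polynomial in $n$, and $\|\xi_\mu\|\le\|x\|^n$.

The projections to the left of $P_{j,\mu_j}$ act inside $C_j$. Hence $\xi_\mu$ has Schmidt rank at most $1/\mu_j$ across $C_j$, for every $j$. Since $K_y$ is a product operator across every cut,

$$
\operatorname{rank}K_y\xi_\mu\le\min_j\mu_j^{-1}\le\prod_j\mu_j^{-\theta_j}.
$$

Put $p=2/(1+s)$ and $\kappa=\min\{1,p\}$. By (4),

$$
\Big|\prod_j\mu_j^{\theta_jz/2}\Big|\;\|K_y\xi_\mu\|_p\le\|K_y\xi_\mu\|.
$$

Subadditivity of $\|\cdot\|_p^\kappa$ then gives $\|K_y\varphi^{\otimes n}\|_p^2\le N_n^{2/\kappa}\sum_\mu\|K_y\xi_\mu\|^2$. Summing over $y$ yields

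$$
G_s(\varphi^{\otimes n},K)\le N_n^{1+2/\kappa}\|x\|^{2n}.
$$

Apply this bound to $K^{\otimes m}$ acting on $nm$ copies, take $m$-th roots, and let $m\to\infty$. The polynomial factor disappears. ∎

**Theorem 3 (Balanced factorization).** *For every vector $\varphi\ne0$ and every $s>0$, there are a number $c>0$ and a balanced flow with $\varphi=c\,x(s)$.*

The proof borrows two standard devices: the sweep that puts a matrix product state into canonical form, and uncrossing for submodular functions.

*Proof.* **Step 1: a minimizer.** Consider all factorizations $\varphi=a_1\cdots a_r\,x$ in which

- $C_1\subsetneq\dots\subsetneq C_r$ is a chain of cuts,
- the weights $w_j\ge0$ sum to $s$,
- $a_j$ is an operator on $C_j$ with $\|a_j\|_{2/w_j}\le1$, where $2/0=\infty$.

Such factorizations exist: take $r=1$ and a small multiple of the identity. There are finitely many chains, each $a_j$ is a contraction, and $(w,a)\mapsto\|a\|_{2/w}$ is continuous. By compactness, $\|x\|$ attains a minimum $c\ge\|\varphi\|$. Rescale $\varphi$ so that $c=1$.

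A factor of weight zero can be absorbed into the next factor, or into $x$, without increasing any norm. We may therefore assume that the minimizer has positive weights.

**Step 2: moving the centre.** For positive weights and $0\le l\le r$, a factorization *with centre $l$* is an identity

$$
\varphi=(a_1\cdots a_l)\,(b_r\cdots b_{l+1})\,x, \tag{5}
$$

where each $a_j$ is as above and each $b_j$ acts on $\bar C_j$ with $\|b_j\|_{2/w_j}\le1$. An operator on $C_l$ commutes with $b_r\cdots b_{l+1}$.

We use the map $T_{C,w}$ of Lemma A.1. To move the centre from $l$ to $l-1$, put $x'=T_{C_l,w_l}(a_lx)$. Then $a_lx=\tau^{w_l/2}x'$ for a state $\tau$ on $\bar C_l$, and we set $b_l=\tau^{w_l/2}$.

To move the centre from $l-1$ to $l$, put $x'=T_{C_l,w_l}(b_lx)$. Then $b_lx=\sigma^{w_l/2}x'$ for a state $\sigma$ on $C_l$, and we set $a_l=\sigma^{w_l/2}$.

In both cases $\|x'\|\le\|x\|$, by Lemma A.1(b). Since the centre can always be moved to $r$,

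$$
\|x\|\ge1\quad\text{for every factorization (5) of total weight }s. \tag{6}
$$

**Step 3: the factors are powers of marginals.** Start from the minimizer and move the centre to $0$. Every $b_j$ now has the form $\tau_j^{w_j/2}$ for a state $\tau_j$. The central vector, which we again call $x$, has norm one by (6).

Now move the centre back to $r$. Suppose that the centre is at $l-1$ and the central vector is still $x$. By (6), the next move cannot decrease the norm, so $\|\tau_l^{w_l/2}x\|_{2/(1+w_l),C_l}=1$. Lemma A.1(d) gives $\tau_l=x_{\bar C_l}$. By (3) and Lemma A.1(c), the move leaves $x$ unchanged and produces $a_l=x_{C_l}^{w_l/2}$.

Consequently, (5) holds for every centre with the same unit vector $x$ and with

$$
a_j=x_{C_j}^{w_j/2},\qquad b_j=x_{\bar C_j}^{w_j/2}.
$$

Moves in either direction fix $x$. In particular $\varphi=x(s)$ for the flow with $\theta_j=w_j/s$.

**Step 4: shifting weight.** Call a cut *compatible* if it is comparable under inclusion with every $C_i$. We claim that

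$$
H(C)_x\ge H(C_j)_x\quad\text{for every compatible cut }C\text{ and every }j. \tag{7}
$$

Let $0<\varepsilon<w_j$ and place the centre at $j$. Replace $w_j$ by $w_j-\varepsilon$, replace $a_j$ by $x_{C_j}^{(w_j-\varepsilon)/2}$, and replace $x$ by $x_\varepsilon=x_{C_j}^{\varepsilon/2}x$. This gives a factorization of $\varphi$ of total weight $s-\varepsilon$, with

$$
\|x_\varepsilon\|^2=\operatorname{Tr}x_{C_j}^{1+\varepsilon}=1-\varepsilon H(C_j)_x+o(\varepsilon).
$$

Move the centre to $l=\#\{i:C_i\subseteq C\}$ and call the new central vector $x'_\varepsilon$. Then $\|x'_\varepsilon\|\le\|x_\varepsilon\|$. The moves are continuous and fix $x$ when $\varepsilon=0$, so $x'_\varepsilon\to x$ as $\varepsilon\to0$.

Write $x'_\varepsilon=\sigma^{\varepsilon/2}x''_\varepsilon$, where $x''_\varepsilon=T_{C,\varepsilon}(x'_\varepsilon)$ and $\sigma$ is a state on $C$. If $C$ is not in the chain, insert it with weight $\varepsilon$ and factor $\sigma^{\varepsilon/2}$. If $C=C_l$, replace $a_l$ by $a_l\sigma^{\varepsilon/2}$ and add $\varepsilon$ to its weight, which Hölder's inequality permits.

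In either case the total weight is again $s$. By (6), Lemma A.1(b), and joint continuity of the Rényi entropy in the state and the order,

$$
1\le\|x''_\varepsilon\|^2\le1+\varepsilon\big(H(C)_x-H(C_j)_x\big)+o(\varepsilon).
$$

This proves (7).

**Step 5: uncrossing.** By (7), all $C_j$ have the same entropy $h$, and every compatible cut has entropy at least $h$. Let $C$ be any cut, and put $U_0=C$ and $U_j=C\cup C_j$. Strong subadditivity gives

$$
H(U_{j-1})_x+H(C_j)_x\ge H(U_j)_x+H(U_{j-1}\cap C_j)_x .
$$

The cut $U_{j-1}\cap C_j$ lies inside $C_j$ and contains every earlier member of the chain, so it is compatible. Hence $H(U_{j-1})_x\ge H(U_j)_x$ for every $j$. The cut $U_r$ is also compatible, so $H(C)_x\ge H(U_r)_x\ge h$. The flow is therefore balanced. ∎

**Theorem 4 (Extrapolation from first order).** *Every balanced flow satisfies $L_{\operatorname{Re}z}\big(x(z)\big)=0$ for all $z$ with $\operatorname{Re}z>0$.*

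*Proof.* Put $u(z)=L_{\operatorname{Re}z}(x(z))$ on the open right half-plane. Theorem 2 gives $u\le0$. By Lemma A.3, $u$ is continuous with values in $[-\infty,0]$.

**Step 1: $u$ is subharmonic.** Fix $n$ and an LOCC protocol $K$. The matrices $X_y(z)=K_y\,x(z)^{\otimes n}$ are holomorphic in $z$. The product of the $i$ largest singular values of a matrix $X$ equals $\|\wedge^iX\|_\infty$. Lemma A.2 and summation by parts therefore give

$$
\log G_{\operatorname{Re}z}\big(x(z)^{\otimes n},K\big)
=\max_q\Big\{\sum_{y,i}\big(q_{y,i}-q_{y,i+1}\big)\log\|\wedge^iX_y(z)\|_\infty^2+H(YI)_q+(\operatorname{Re}z)\,H(I|Y)_q\Big\}.
$$

Here $q$ ranges over probability distributions that are nonincreasing in $i$, extended by zero past the last index. Terms with zero coefficient are omitted.

The logarithm of the norm of a holomorphic vector-valued function is subharmonic, and $\operatorname{Re}z$ is harmonic. Each expression in braces is thus subharmonic, or identically $-\infty$.

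The function $u$ is the supremum of these expressions, divided by $n$, over $q$, $K$ and $n$. So $u$ inherits the sub-mean value inequality. Since $u$ is continuous, it is subharmonic.

**Step 2: behaviour at the origin.** Let $h=\min_CH(C)_x$. The support projection of each $x_{C_j}$ fixes $x$, so $x(0)=x$. For the same reason, as $t\downarrow0$,

$$
\langle x|x(t)\rangle=1+\frac t2\sum_j\theta_j\langle x|\log x_{C_j}|x\rangle+o(t)=1-\frac{th}{2}+o(t).
$$

The second equality holds because the flow is balanced. Hence $\log\|x(t)\|^2\ge-th+o(t)$.

By continuity, the minimum cut entropy of $x(t)/\|x(t)\|$ tends to $h$. The first-order coding theorem (Lemma A.4) now gives $u(t)\ge-th+th+o(t)$. Together with $u\le0$, this shows that

$$
\lim_{t\downarrow0}\frac{u(t)}{t}=0. \tag{8}
$$

**Step 3: Hopf's lemma.** Suppose that $u$ is not identically zero. The maximum principle [21] then gives $u<0$ everywhere. So there is $\delta>0$ with $u\le-\delta$ on the circle $|z-1|=\frac12$.

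On the annulus $\frac12<|z-1|<1$, the function $u(z)-\delta\log_2|z-1|$ is subharmonic. Its upper limit at every boundary point is nonpositive, so it is nonpositive throughout the annulus. For $0<t<\frac12$ we obtain

$$
u(t)\le\delta\log_2(1-t)\le-\delta t,
$$

which contradicts (8). ∎

*Remark.* The proof of Theorem 4 is not constructive. It shows that asymptotically optimal LOCC protocols exist, but it gives neither their form nor a speed of convergence in (2).

## 3. Applications

Throughout this section, $\varphi$ is a unit vector on finite-dimensional systems and $\Phi_M=M^{-1/2}\sum_{i=1}^M|ii\rangle$.

**Definition 3 (Assisted entanglement distillation).**

1. Alice, Bob and the helpers share $\varphi$.
2. They apply a protocol $K$ whose output spaces contain $\mathbb C^M$.
3. The *fidelity* of the protocol is $\sum_y|\langle\Phi_M|K_y\varphi\rangle|^2$.
4. Its *success probability* is the sum of $\|K_y\varphi\|^2$ over those $y$ for which $K_y\varphi$ is proportional to $\Phi_M$.

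We write $F(\varphi,M)$ and $P(\varphi,M)$ for the suprema of these quantities over protocols. Clearly $P\le F$. For a rate $R\ge0$, put

$$
F_n(R)=F\big(\varphi^{\otimes n},\lceil\mathrm e^{nR}\rceil\big),\qquad P_n(R)=P\big(\varphi^{\otimes n},\lceil\mathrm e^{nR}\rceil\big).
$$

The suprema may be taken over LOCC protocols or over separable protocols. All statements below hold for both choices, because we prove achievability with LOCC and the converses for separable protocols.

We use Nielsen's theorem [22] in the following form. A bipartite pure state whose squared Schmidt coefficients are all at most $1/M$ can be converted into $\Phi_M$ with certainty by LOCC.

### 3.1. Reliability Function

Below the first-order rate, single cuts determine the exponent. This subsection does not use Theorems 1–4. Let $\Delta_C(\varphi,t)$ denote the sum of those eigenvalues of $\varphi_C$ that exceed $t$.

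**Proposition 3.1.** *For all positive integers $M$ and $m$,*

$$
\frac18\max_C\Delta_C\Big(\varphi,\frac4M\Big)\le1-F(\varphi,M)\le1-P(\varphi,M)\le2\cdot8^k\sum_C\Big[\Delta_C\Big(\varphi,\frac1{2M(16m)^k}\Big)+2^{1-m}\Big]. \tag{9}
$$

*Consequently, if $R>0$ differs from the min-entropy $H_\infty(C)_\varphi$ of every cut, then*

$$
\lim_{n\to\infty}-\frac1n\log\big(1-F_n(R)\big)=\lim_{n\to\infty}-\frac1n\log\big(1-P_n(R)\big)=\min_C\ \sup_{\alpha>1}\,(\alpha-1)\big(H_\alpha(C)_\varphi-R\big). \tag{10}
$$

As in the estimates of [1], no dimension or number of distinct eigenvalues appears in (9). The exponent (10) uses all orders $\alpha>1$, whereas the Rényi bounds of [1, 11] use orders up to two.

*Proof.* For a vector $X$ with squared Schmidt coefficients $\nu_i$ across $C$, let $d_C(X,b)$ be its Euclidean distance from the set $\{X':\|X'\|^2_{\infty,C}\le b\}$. Mirsky's inequality for singular values [23] gives $d_C(X,b)^2=\sum_i(\sqrt{\nu_i}-\sqrt b)_+^2$. Hence

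$$
\tfrac14\,\Delta_C(X,4b)\le d_C(X,b)^2\le b^{1-m}\,\|X\|_{2m,C}^{2m}. \tag{11}
$$

*Converse.* Let $K$ be a separable protocol of fidelity $f>0$. The case $f=0$ is trivial. Put

$$
c_y=\langle\Phi_M|K_y\varphi\rangle/\sqrt f,\qquad \zeta=\sum_yc_yK_y^\dagger\Phi_M .
$$

Then $\sum_y|c_y|^2=1$ and $\langle\zeta|\varphi\rangle=\sqrt f$. For any unit vector $e$, the Cauchy–Schwarz inequality gives

$$
|\langle\zeta|e\rangle|^2\le\sum_y|\langle\Phi_M|K_ye\rangle|^2\le1 .
$$

If $e$ is a product vector across $C$, then each $K_ye$ is a product vector, and the sum is at most $1/M$. Thus $\|\zeta\|\le1$ and $\|\zeta\|^2_{\infty,C}\le1/M$. It follows that

$$
d_C(\varphi,1/M)^2\le\|\varphi-\zeta\|^2\le2-2\sqrt f\le2(1-f).
$$

Together with (11), this proves the first inequality in (9).

*Achievability.* Consider one helper $\mathsf V$, of dimension $d$. Write $\varphi=\sum_a|a\rangle\otimes X_a$ in an eigenbasis of its marginal, so that the vectors $X_a$ are orthogonal. The helper measures with the operators $2^{-d/2}\sum_a\epsilon_a\langle a|$, indexed by $\epsilon\in\{\pm1\}^d$. The outcome $\epsilon$ is uniformly distributed, and the other parties are left with the unit vector $X=\sum_a\epsilon_aX_a$.

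Let $C$ be a cut of the remaining parties, with complement $D$ among them. Let $\Pi_C$ and $\Pi_D$ project onto the eigenvalues at most $t$ of $\varphi_C$ and $\varphi_D$. Put $X'_a=(\Pi_C\otimes\Pi_D)X_a$ and $X'=\sum_a\epsilon_aX'_a$. Since $\varphi_D$ and $\varphi_{C\mathsf V}$ have the same nonzero spectrum,

$$
\mathbb E\|X-X'\|^2=\langle\varphi|\mathbf 1-\Pi_C\otimes\Pi_D|\varphi\rangle\le\Delta_C(\varphi,t)+\Delta_{C\mathsf V}(\varphi,t).
$$

Viewed across $C$, both $\sum_aX'_aX_a'^\dagger$ and $\sum_aX_a'^\dagger X'_a$ have operator norm at most $t$ and trace at most one. Lemma A.5 and the bound $(2m-1)!!\le m^m$ give $\mathbb E\|X'\|_{2m,C}^{2m}\le m^mt^{m-1}$. By (11),

$$
\mathbb E\,d_C(X',4mt)^2\le m\,4^{1-m}\le2^{1-m}.
$$

We also have $d_C(X,b)^2\le2\|X-X'\|^2+2d_C(X',b)^2$. Using (11) once more, and writing $\widehat\Delta=\Delta+2^{1-m}$, we obtain

$$
\mathbb E\,\widehat\Delta_C(X,16mt)\le8\big[\widehat\Delta_C(\varphi,t)+\widehat\Delta_{C\mathsf V}(\varphi,t)\big].
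$$

The measurement does not depend on $C$. Let the helpers measure in turn, each using an eigenbasis of its current conditional marginal. Summing the last inequality over cuts and iterating shows that the final state $\psi$ of Alice and Bob satisfies

$$
\mathbb E\,\Delta_{\mathsf A}\big(\psi,(16m)^kt\big)\le8^k\sum_C\widehat\Delta_C(\varphi,t).
$$

Choose $t$ so that $(16m)^kt=1/(2M)$, and put $\Delta=\Delta_{\mathsf A}(\psi,1/(2M))$. Alice projects onto the eigenvalues at most $1/(2M)$, which succeeds with probability $1-\Delta$. If $\Delta\le\frac12$, Nielsen's theorem converts the resulting state into $\Phi_M$. So the conditional failure probability is at most $2\Delta$ in all cases. This proves (9).

*Exponent.* Take $m=n^2$. Both thresholds in (9) are then $\mathrm e^{-nR+o(n)}$, and $2^{1-m}$ is superexponentially small. Moreover,

$$
\Delta_C(\varphi^{\otimes n},t)=\Pr\big[Z_1+\dots+Z_n<-\log t\big],
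$$

where the $Z_i$ are independent and take the value $-\log\lambda$ with probability $\lambda$, for each eigenvalue $\lambda$ of $\varphi_C$ counted with multiplicity.

For $R>H_\infty(C)_\varphi$, Cramér's theorem [24] gives the exponent $\sup_{\alpha>1}(\alpha-1)(H_\alpha(C)_\varphi-R)$, which is continuous in $R$ on that range. For $R<H_\infty(C)_\varphi$, the probability is eventually zero and the supremum is infinite. This proves (10). ∎

### 3.2. Strong Converse Exponent

Above the first-order rate, the exponent is governed by chains of cuts. Put $E_0(\varphi):=\sup_{\alpha\in(0,1)}E_\alpha(\varphi)$.

**Proposition 3.2.** *For every $R\ge0$,*

$$
\lim_{n\to\infty}-\frac1n\log F_n(R)=\sup_{\alpha\in[1/2,1)}\frac{1-\alpha}{\alpha}\big(R-E_\alpha(\varphi)\big). \tag{12}
$$

*For every $R\ge0$ with $R\ne E_0(\varphi)$,*

$$
\lim_{n\to\infty}-\frac1n\log P_n(R)=\sup_{\alpha\in(0,1)}\frac{1-\alpha}{\alpha}\big(R-E_\alpha(\varphi)\big). \tag{13}
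$$

*In both cases, the inequality "$\ge$" holds at every blocklength $n$ and every rate.*

For $k=0$ there is only one cut, and Proposition 3.2 reduces to the result of [10].

*Proof.* Write $L_s=L_s(\varphi)$ and $L_0=0$. Theorem 1 gives $L_s=sE_{1/(1+s)}(\varphi)$. By (4), $0\le L_s\le s\log\dim\mathsf A$. The right-hand sides of (12) and (13) are therefore the suprema of $sR-L_s$ over $s\in[0,1]$ and $s\ge0$, respectively.

*Converse.* We have $\|\Phi_M\|^2_{2/(1+s)}=M^s$. For $s\le1$, Hölder's inequality also gives $|\langle\Phi_M|X\rangle|^2\le M^{-s}\|X\|^2_{2/(1+s)}$. Theorem 1(i) then yields

$$
P(\varphi^{\otimes n},M)\le M^{-s}Q_s(\varphi)^n\quad(s>0),\qquad
F(\varphi^{\otimes n},M)\le M^{-s}Q_s(\varphi)^n\quad(0<s\le1).
$$

This proves "$\ge$". It also proves (13) for $R>E_0(\varphi)$, where both sides are infinite.

*Achievability.* For LOCC protocols define

$$
e(R)=\limsup_{n\to\infty}-\frac1n\log P_n(R),\qquad e^*(s)=\sup_{R'\ge0}\{sR'-e(R')\}.
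$$

We have $e(0)=0$, and $e$ is nondecreasing by Nielsen's theorem. Dividing the copies between two protocols shows that $e$ is convex. It stays convex when extended by zero to negative rates. We first show that

$$
e^*(s)\ge L_s\qquad\text{for all }s\ge0. \tag{14}
$$

Fix an LOCC protocol $K$ on $\ell$ copies. Let $\nu_{y,i}$ be the squared Schmidt coefficients of $K_y\varphi^{\otimes\ell}$. They form a probability distribution $\nu$ on pairs $(y,i)$.

Run $K$ independently $N$ times. Alice, who knows the outcomes $y^N$, then measures the joint type of $y^N$ and the Schmidt indices $i^N$. By the method of types [24], a type $q$ occurs with probability $\mathrm e^{-ND(q\|\nu)+O(\log N)}$. It leaves a maximally entangled state of rank $\mathrm e^{NH(I|Y)_q+O(\log N)}$.

Take $N=\lfloor n/\ell\rfloor$ and approximate an arbitrary distribution $q$ by types with the same support. This shows that $e(R')\le D(q\|\nu)/\ell$ whenever $R'<H(I|Y)_q/\ell$. Together with $e(0)=0$, it follows that

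$$
e^*(s)\ge\frac1\ell\max_q\big\{sH(I|Y)_q-D(q\|\nu)\big\}=\frac1\ell\log G_s(\varphi^{\otimes\ell},K).
$$

The equality is Lemma A.2. Taking the supremum over $K$ and $\ell$ proves (14).

Let $R<E_0(\varphi)$. Then $L_s>sR$ for some $s>0$, so (14) shows that $e$ is finite at some $R'>R$. The convex function $e$ therefore has a subgradient $s_0\ge0$ at $R$. Thus

$$
e(R)=s_0R-e^*(s_0)\le s_0R-L_{s_0},
$$

which proves (13).

Finally, $\Phi_{M'}$ can be turned into a state of fidelity $\min\{1,M'/M\}$ with $\Phi_M$. Hence

$$
\limsup_{n\to\infty}-\frac1n\log F_n(R)\le\inf_{R'\ge0:\ e(R')<\infty}\ \max_{s\in[0,1]}\big\{e(R')+s(R-R')\big\}=\max_{s\in[0,1]}\big\{sR-e^*(s)\big\}.
$$

The equality follows from Fan's minimax theorem [25]. It applies because the expression in braces is convex in $R'$, and is continuous and affine in $s$ on a compact interval. By (14), this proves (12). ∎

### 3.3. Stochastic Transformations

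Let $\operatorname{mrk}(\varphi)$ be the largest Schmidt rank of $(\langle v^1|\otimes\dots\otimes\langle v^k|)\varphi$ over all vectors $v^1,\dots,v^k$ of the helpers. It is the largest $M$ with $P(\varphi,M)>0$. Algebraically, it is the generic rank of a matrix whose entries are $k$-linear forms.

**Proposition 3.3.** *The optimal rate of conversion into maximally entangled pairs by stochastic LOCC is*

$$
\lim_{n\to\infty}\frac1n\log\operatorname{mrk}(\varphi^{\otimes n})=\lim_{\alpha\downarrow0}E_\alpha(\varphi)=E_0(\varphi).
$$

*Proof.* The sequence $M_n=\operatorname{mrk}(\varphi^{\otimes n})$ is supermultiplicative. So the limit on the left exists and equals $R^*=\sup_n\frac1n\log M_n$.

By (4), every protocol satisfies $G_s(\varphi^{\otimes n},K)\le M_n^s$. Theorem 1(ii) then gives $E_\alpha(\varphi)\le R^*$ for all $\alpha\in(0,1)$.

Conversely, fix $n$. We have $0<P(\varphi^{\otimes n},M_n)\le M_n^{-s}Q_s(\varphi)^n$ for all $s>0$. Letting $s\to\infty$ gives $\liminf_{\alpha\downarrow0}E_\alpha(\varphi)\ge\frac1n\log M_n$. Now take the supremum over $n$. ∎

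### 3.4. Two Examples

By Theorem 1(iii), any balanced flow through $\varphi$ certifies the value of $E_\alpha(\varphi)$.

**A line with one missing link.** Let $k\ge1$ and arrange $\mathsf A,\mathsf V_1,\dots,\mathsf V_k,\mathsf B$ on a line with $k+1$ links. In the state $\chi_l$, link $l$ carries a product state and every other link carries $\Phi_d$. Give each party a copy of the label $l$, and let

$$
\varphi=\frac1{\sqrt{k+1}}\sum_{l=1}^{k+1}|l\rangle^{\otimes(k+2)}\otimes\chi_l .
$$

A cut crossed by $g\ge1$ links has entropy $\log(k+1)+\frac{gk}{k+1}\log d$. The initial segments $C_1\subsetneq\dots\subsetneq C_{k+1}$ of the line have $g=1$, so they are minimum cuts. Call their entropy $h$.

The marginal $\varphi_{C_j}$ multiplies the $l$-th summand by $\frac1{k+1}$ if $l=j$, and by $\frac1{(k+1)d}$ otherwise. The flow of $\varphi$ with equal weights is therefore $\varphi(s)=\mathrm e^{-sh/2}\varphi$. For every $\alpha\in(0,1)$ we get

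$$
E_\alpha(\varphi)=\log(k+1)+\frac{k}{k+1}\log d .
$$

On the other hand, every cut satisfies $\operatorname{Tr}\varphi_C^\alpha\ge(k+1)^{-\alpha}d^{1-\alpha}$, as one sees by keeping a single summand. Thus

$$
\min_CH_\alpha(C)_\varphi\ge\log d-\frac{\alpha}{1-\alpha}\log(k+1).
$$

For fixed $k$ and $\alpha$, the gap between the two quantities is unbounded in $d$.

**The W state.** Let $W_N$ be the uniform superposition of the single-excitation states of $N=k+2$ qubits. We claim that

$$
Q_s(W_N)=\min_{0<q<1}f(q),\qquad f(q)=\frac2N\big(q(1-q)\big)^{-s/2}+\Big(1-\frac2N\Big)(1-q)^{-s}.
$$

Let $q$ be a minimizer and $\sigma=\operatorname{diag}(1-q,q)$. Consider the unit vector

$$
x=f(q)^{-1/2}\big(\sigma_{\mathsf A}^{-s/4}\otimes\sigma_{\mathsf B}^{-s/4}\big)W_N .
$$

Let $w$ be the probability, in $x$, that the excitation is at $\mathsf A$. Direct differentiation gives

$$
0=\frac{f'(q)}{f(q)}=s\Big(\frac{1-w}{1-q}-\frac wq\Big).
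$$

Hence $w=q$ and $x_{\mathsf A}=x_{\mathsf B}=\sigma$.

Every cut of $x$ has nonzero spectrum $(v,1-v)$ with $q\le v\le1-q$. So $\{\mathsf A\}$ and the complement of $\{\mathsf B\}$ are minimum cuts. Give each of them weight $\frac12$, merging them if $N=2$. By (3), the resulting balanced flow satisfies $W_N=f(q)^{1/2}x(s)$, which proves the claim.

For three qubits and $s=1$, the choice $q=9/25$ gives

$$
Q_1(W_3)\le\frac{275}{144}<1+\frac{2\sqrt2}{3}=\exp\Big(\min_CH_{1/2}(C)_{W_3}\Big).
$$

So even for three qubits, single cuts do not determine the strong converse exponent.

## Appendix A. Auxiliary Lemmas

**Lemma A.1 (Splitting across a cut).** *Let $C$ be a cut, $w>0$ and $p=2/(1+w)$. For a nonzero vector with Schmidt decomposition $\xi=\sum_i\mu_i\,e_i\otimes f_i$ across $C$, define*

$$
T_{C,w}(\xi):=\|\xi\|_{p,C}^{\,1-p/2}\sum_i\mu_i^{p/2}\,e_i\otimes f_i .
$$

*This map is jointly continuous in $(w,\xi)$ and has the following properties.*

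*(a) We have $\xi=\sigma^{w/2}T_{C,w}(\xi)=\tau^{w/2}T_{C,w}(\xi)$, where $\sigma$ and $\tau$ are the normalized marginals of $T_{C,w}(\xi)$ on $C$ and $\bar C$.*

*(b) We have $\|T_{C,w}(\xi)\|^2=\|\xi\|_{p,C}^2=\|\xi\|^2\exp\big(wH_{1/(1+w)}(C)_{\xi/\|\xi\|}\big)$. If $a$ acts on $C$ or on $\bar C$ and $ax\ne0$, then $\|T_{C,w}(ax)\|\le\|a\|_{2/w}\|x\|$.*

*(c) Every unit vector $x$ satisfies $T_{C,w}(x_C^{w/2}x)=x$.*

*(d) If $x$ is a unit vector, $\tau$ is a state on $\bar C$, and $\|\tau^{w/2}x\|_{p,C}=1$, then $\tau=x_{\bar C}$.*

*Proof.* The sum in the definition is obtained by applying the odd function $\mu\mapsto\operatorname{sgn}(\mu)|\mu|^{p/2}$ to the Hermitian dilation of $\xi$. It is therefore well defined and jointly continuous. The identities in (a)–(c) follow by substitution, using $p(1+w)/2=1$. The inequality in (b) is Hölder's inequality.

For (d), put $\rho=x_{\bar C}$ and $\beta=1/(1+w)$. In an eigenbasis of $\tau$,

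$$
1=\operatorname{Tr}\big(\tau^{w/2}\rho\,\tau^{w/2}\big)^\beta\le\sum_i\tau_i^{1-\beta}\rho_{ii}^{\beta}\le1 .
$$

The first inequality is Jensen's inequality and the second is Hölder's. Equality in the second forces $\rho_{ii}=\tau_i$ for all $i$, so $\rho$ is supported on the support of $\tau$. By strict concavity of $t\mapsto t^\beta$, equality in the first forces $\tau^{w/2}\rho\,\tau^{w/2}$ to be diagonal. Hence $\rho=\tau$. ∎

**Lemma A.2 (Variational formula).** *Let $X_y$ be finitely many matrices, with squared singular values $\nu_{y,1}\ge\nu_{y,2}\ge\cdots$. For $s\ge0$,*

$$
\log\sum_y\|X_y\|^2_{2/(1+s)}=\max_q\Big\{\sum_{y,i}q_{y,i}\log\nu_{y,i}+H(YI)_q+sH(I|Y)_q\Big\}.
$$

*The maximum is over probability distributions on pairs $(y,i)$, with $0\log0=0$. It may be restricted to distributions that are nonincreasing in $i$.*

*Proof.* Gibbs' principle states that $\log\sum_i\mathrm e^{f_i}=\max_\lambda\{\sum_i\lambda_if_i+H(\lambda)\}$. It gives

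$$
\log\|X_y\|^2_{2/(1+s)}=\max_\lambda\Big\{\sum_i\lambda_i\log\nu_{y,i}+(1+s)H(\lambda)\Big\}.
$$

For $X_y\ne0$, the maximizer $\lambda_i\propto\nu_{y,i}^{1/(1+s)}$ is nonincreasing. For $X_y=0$, both sides equal $-\infty$. Now apply Gibbs' principle to the sum over $y$. ∎

**Lemma A.3 (Continuity of the regularization).** *The function $(s,\varphi)\mapsto\exp L_s(\varphi)$ is jointly continuous, for $s>0$ and $\varphi$ ranging over all vectors of a fixed finite-dimensional multipartite space.*

*Proof.* Outputs of protocols on $n$ copies have rank at most $(\dim\mathsf A)^n$. For $\varphi\ne0$, inequality (4) shows that $L_s(\varphi)$ is finite and Lipschitz in $s$. Also $\exp L_s(0)=0$. It therefore suffices to prove continuity in $\varphi$, uniformly for $s$ in an interval $(0,S]$.

Put $\kappa=1/(1+S)$ and $g(\xi)=\sup_KG_s(\xi,K)^{\kappa/2}$, where the supremum is over LOCC protocols. Subadditivity of $\|\cdot\|^\kappa_{2/(1+s)}$ and Minkowski's inequality in $\ell_{2/\kappa}$ show that $g$ is subadditive. Clearly $g(c\xi)=|c|^\kappa g(\xi)$.

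Let $e$ be a unit vector that is a product over all parties. Then $g(e)=1$. The parties can prepare $e$ locally, so $g(\xi\otimes e)\le g(\xi)$. Permuting the copies is also a local operation.

Write $\varphi'=\varphi+\sum_i\delta_ie_i$ in an orthonormal product basis, and put $\eta=\sum_i|\delta_i|^\kappa$. Expanding the tensor power gives

$$
g(\varphi'^{\otimes n})\le\sum_{m=0}^n\binom nm\eta^{\,n-m}g(\varphi^{\otimes m})\le\big(\mathrm e^{\kappa L_s(\varphi)/2}+\eta\big)^n,
$$

where $g(\varphi^{\otimes0})=1$. Take $n$-th roots, then exchange the roles of $\varphi$ and $\varphi'$. The result is

$$
\big|\mathrm e^{\kappa L_s(\varphi')/2}-\mathrm e^{\kappa L_s(\varphi)/2}\big|\le\eta .
$$

Since $\eta$ does not depend on $s\in(0,S]$, the lemma follows. ∎

**Lemma A.4 (First-order achievability, cf. [9]).** *For every vector $\varphi\ne0$ and every $s>0$,*

$$
L_s(\varphi)\ge\log\|\varphi\|^2+s\min_CH(C)_{\varphi/\|\varphi\|}.
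$$

*Proof.* By homogeneity we may take $\|\varphi\|=1$. Then $L_s(\varphi)\ge0$ by (4), which covers the case where the minimum is zero.

Let $0<R<\min_CH(C)_\varphi$. Inequality (9) with $m=n^2$, together with the weak law of large numbers, gives $P_n(R)\to1$ under LOCC. A protocol that produces $\Phi_M$ with probability $P$ has $G_s\ge PM^s$. Hence $L_s(\varphi)\ge sR$. ∎

**Lemma A.5 (Noncommutative Khintchine inequality [26]).** *Let $X_a$ be finitely many complex matrices of the same size, let $\epsilon_a$ be independent uniform signs, and let $m$ be a positive integer. Then*

$$
\mathbb E\Big\|\sum_a\epsilon_aX_a\Big\|_{2m}^{2m}\le(2m-1)!!\,\max\Big\{\operatorname{Tr}\Big(\sum_aX_aX_a^\dagger\Big)^m,\ \operatorname{Tr}\Big(\sum_aX_a^\dagger X_a\Big)^m\Big\}.
$$
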